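# UNDECIDABILITY OF COVERS AND IDEAL REFINEMENT FOR FUNCTION-FREE HORN CLAUSES UNDER IMPLICATION

Claude

*Autonomous unpublished manuscript*

▷ Logical implication between function-free Horn clauses is decidable. In this article we show that the basic questions about searching this order are not. We construct one finite function-free language, with constants, in which every computable linear order with a first and a last element occurs, up to equivalence, as the set of *all* Horn clauses between two definite clauses. In this language it is undecidable whether one Horn clause covers another. The existence of an ideal refinement operator for the Horn clauses between two given clauses is $\Sigma^0_3$-complete. There is also such a search space in which every cover set is complete and has at most one element, but which has no ideal refinement operator in either direction. ◁

## 1. INTRODUCTION

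### 1.1. Refinement under Logical Implication

A learner in Inductive Logic Programming moves through a space of clauses by means of a *refinement operator* [16]. The operator is *ideal* if it computes finitely many refinements of each clause, never returns an equivalent clause, and reaches every specialization, or every generalization, in finitely many steps.

Van der Laag and Nienhuys-Cheng [10] related ideal operators to *covers*, the steps of the order that cannot be subdivided. An ideal operator gives every clause a finite and complete cover set. They exhibited clauses without such a set, for θ-subsumption and for implication. Their analysis raises three further questions.

1. They observe that covers are hard to recognize and harder to generate. Can this be done at all?
2. They show that finite and complete cover sets do not guarantee an ideal operator, but their example is an uncountable abstract order. Can it happen for clauses?
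3. They recover ideal operators by restricting the search space. Can we tell which restricted spaces have one?

We answer these questions for Horn clauses ordered by implication. We work without function symbols, so implication itself is decidable. Our search spaces are *intervals*: all Horn clauses that follow from a clause $C$ and imply a clause $D$. This is the space that remains when a learner has a most general admissible hypothesis and an example to explain.

### 1.2. Chains between Two Clauses

Our main result is Theorem 4.1. There is a finite function-free language $\mathscr L_0$, with constants, in which every computable linear order with endpoints is an interval, and the endpoints can be computed from a program for the order. The interval does not merely contain the order. Every Horn clause in it is equivalent to one of the clauses that we construct. Since implication is decidable, no other linear orders can occur.

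For the Horn clauses of $\mathscr L_0$, the three questions then have the following answers.

1. The cover relation is $\Pi^0_1$-complete. No algorithm can even enumerate the covers of a given clause (Theorem 5.1).
2. Some interval is a chain in which every clause except the endpoints has exactly one cover in each direction, and yet it has no ideal operator (Theorem 5.2).
3. The existence of an ideal downward operator for an interval is $\Sigma^0_3$-complete, and so is the existence of an ideal upward operator (Theorem 5.3).

### 1.3. Programs inside a Single Clause

The proof has two parts. In Section 3 we take an arbitrary Datalog program that adds edges to graphs. We show that the graphs closed under this program, ordered by homomorphisms, form intervals of Horn clauses. The auxiliary predicates of the program leave no trace in these intervals. In Section 4 we write a program whose closed graphs form a prescribed chain.

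The difficulty lies in the first part. An intermediate clause may weaken any argument of any literal, and it may contain arbitrary additional literals. We have to show that it is nevertheless equivalent to the clause of a graph.

### 1.4. Related Work

For θ-subsumption between clauses without function symbols or constants, the covers are known. Nešetřil and Tardif [12] showed that they all arise from trees. Ten Cate and Dalmau [2] determined which conjunctive queries have finite complete sets of generalizations. Intervals of the corresponding homomorphism orders are studied in [6, 9]. Ideal operators can be obtained by changing the order, for instance to object identity [5]. For description logics their existence is related to finite frontiers in [3], and our Lemma 5.1 is an observation of the same kind.

With function symbols, implication between Horn clauses is undecidable [11]. Our results do not depend on this. Simulating many Datalog rules by one rule is a known technique [1, 8]. Those simulations concern the behavior of one clause on a suitably prepared database, whereas we must control all clauses between two given ones. Our use of the first firing of a clause is a form of Gottlob's lemma [7]. We know of no earlier undecidability result for covers or ideal operators in the function-free implication order.

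## 2. NOTATION AND DEFINITIONS

### 2.1. Clauses

A language has finitely many predicate symbols and constants. It has no other function symbols and no equality.

- A *definite clause* $E$ is written $head(E)\leftarrow body(E)$. A *Horn clause* is definite or has no positive literal.
- We write $C\models D$ for implication and $C\equiv D$ for equivalence. We write $C>D$ if $C\models D$ and $D\not\models C$.
- The *interval* $\mathscr I(C,D)$ is the set of all Horn clauses $E$ with $C\models E\models D$.
- Let $I$ be a set of atoms, whose variables are treated as extra constants. A *firing* of a definite clause $C$ on $I$ is a substitution $\mu$ with $body(C)\mu\subseteq I$. Its *conclusion* is $head(C)\mu$. The *closure* of $I$ under $C$ is obtained by adding conclusions as long as possible.

We use the following standard facts [13]. For definite clauses, $C\models E$ iff $head(E)$ is in the closure of $body(E)$ under $C$. If $C\models E$, then every set closed under $C$ is closed under $E$. Implication between function-free clauses is decidable.

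### 2.2. Covers and Refinement Operators

Given a set $S$ of Horn clauses:

- $C$ *covers* $D$ if $C>D$ and no $E\in S$ satisfies $C>E>D$. Then $D$ is a *downward cover* of $C$, and $C$ is an *upward cover* of $D$. Two clauses of an interval form a cover in that interval iff they do so among all Horn clauses.
- A set of downward covers of $C$ is *complete* if every $D\in S$ with $C>D$ is implied by one of its members.
- An *ideal downward refinement operator* is a computable map $\rho$ from $S$ to finite subsets of $S$ with two properties. First, $C>D$ for all $D\in\rho(C)$. Second, whenever $C>D$, finitely many $\rho$-steps lead from $C$ to a clause equivalent to $D$.

The upward notions are dual. These are the definitions of [10], where computability is part of local finiteness.

### 2.3. Graphs and Programs

- A *graph* is a finite structure with two edge relations $e_0,e_1$ and four unary *marks* $root$, $sink$, $dead$, $source$. It has a distinguished vertex, its *point*, which is marked $root$.
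- $G\to K$ means that there is a *homomorphism* from $G$ to $K$, a map that preserves edges, marks and the point.
- Paths are directed, may repeat vertices and may be empty. The *label* of a path is the word in $\{0,1\}^*$ formed by the indices of its edges. Connectedness ignores directions.
- A *program* $\Pi$ is a finite set of constant-free definite clauses over the edge relations, the marks and auxiliary predicates. No mark occurs in a head.
- $\Pi(G)$ is $G$ together with all edges that $\Pi$ derives from $G$. The derived auxiliary facts are discarded. $G$ is *closed* if $\Pi(G)=G$.

The graph $\Pi(G)$ is closed, and a homomorphism preserves all derived facts.

## 3. INTERVALS DEFINED BY PROGRAMS

Throughout this section we fix a program $\Pi$ and a connected closed graph $B$. We assume that no vertex of $B$ has two marks and that only its point is marked $root$. A graph $G$ is *admissible* if it is connected and $G\to B$.

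*Theorem 3.1. There are a language and a computable map from admissible graphs $G$ to definite clauses $C_G$ of this language with the following properties.*

1. *If $K$ is admissible and closed, then $C_G\models C_K$ iff $G\to K$.*
2. *Every Horn clause in $\mathscr I(C_G,C_B)$ is equivalent to $C_K$ for some admissible closed graph $K$.*

### 3.1. The Clauses $C_G$

The clauses have one recursive predicate $p$. Its arguments are divided into *blocks*, and one firing applies one rule to every block.

To choose among the rules of $\Pi$ we need an equality test that can be switched off. For this purpose every element $x$ gets a *private handle* $x'$ and a common handle $b$. Only equal elements share a private handle, while all elements share $b$. An intermediate clause may contain elements whose handles are defective. We detect these with a second common handle $a$ and a predicate $ok$. They will be sent to two *absorbers*, which are adjacent to everything and are ignored by $\Pi$.

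*3.1.1. Symbols.* We add two predicates $prop$ and $conn$ to those of $\Pi$. By repeating last arguments, we treat all of them as having the same arity $k\ge2$. The constants are:

- $a$, $b$, $on$, $off$, and a tag $\ulcorner q\urcorner$ for each of these predicates $q$;
- a dummy element $c$, the absorbers $o_1,o_2$, and the vertices of a copy $\bar B$ of $B$, whose point is $\bar h$;
- a private handle $x'$ for each constant $x$ of the previous item.

Besides $p$, the clauses use predicates $con$ and $sel$, unary predicates $priv$, $ok$, $abs$, and a unary predicate $\hat m$ for each mark $m$. The blocks of $p$ and their *default* values are as follows.

| block | $hd$ | $ln$ | $cp$ | $ct$ | $ed_0,\ ed_1$ | $fact$ | $goal$ |
|---|---|---|---|---|---|---|---|
| default | $(c,b)$ | $(b,b)$ | $(c,b)$ | $(on,c')$ | $(c,c)$ | $(\ulcorner prop\urcorner,c,\dots,c)$ | $\bar h$ |

The block $fact$ has $k+1$ positions. For a block $\beta$ we use three notations.

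- $\beta\langle\bar t\rangle$ is the $p$-atom with $\bar t$ in block $\beta$ and defaults elsewhere.
- $\beta[\bar t]$ is the $p$-atom with $\bar t$ in block $\beta$ and new *padding variables* elsewhere.
- $\beta(\bar t)$ *holds* in $I$ if some $p$-atom of $I$ has $\bar t$ in block $\beta$.

*3.1.2. The Extended Program.* The program $\Pi^+$ contains the following rules, for $j=0,1$ and all marks $m$:

$$e_j(x,y)\leftarrow ed_j[x,y],\qquad m(x)\leftarrow\hat m(x),$$
$$e_j(x,z)\leftarrow abs(z),\qquad e_j(z,x)\leftarrow abs(z),$$
$$prop(x)\leftarrow hd[x,Y],\ priv(Y),\ ok(Y),\ cp[x,a],\ cp[x,b],$$
$$conn(x,x)\leftarrow prop(x),$$
$$conn(x,z)\leftarrow conn(x,y),e_j(y,z),prop(z),\qquad conn(x,z)\leftarrow conn(x,y),e_j(z,y),prop(z).$$

It also contains each rule of $\Pi$, with premises $conn(z,x)$ added for all variables $x$ of the rule and one new variable $z$. Thus $\Pi$ runs separately on each connected component of the elements satisfying $prop$.

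All variables displayed in these rules, except $Y$, are called *element variables*. The two $cp$-atoms are the *test atoms*. As an exception to our notation, they have the *same* padding variables, and both have $\bar h$ in the goal position. We number the rules of $\Pi^+$ from $1$ to $n$.

*3.1.3. The Frame.* Each block except $goal$ has one rule:

$$\begin{array}{ll}
\text{(F1)}& hd(X,Y)\leftarrow hd[X,Y_2],\ priv(Y_2),\ hd[X_1,Y_2],\ hd[X_1,Y_1],\ ln[Y_1,Y],\ hd[X_1,W]\\
\text{(F2)}& ln(Y,Y)\leftarrow hd[X,Y],\ hd[X,W]\\
\text{(F3)}& cp(X,Y)\leftarrow hd[X,Y],\ hd[X,W]\\
\text{(F4)}& ct(T_{on},Y)\leftarrow priv(Y),\ hd[X,Y],\ hd[X,W]\\
\text{(F5)}& ed_j(X,Y)\leftarrow fact[T_{e_j},X,Y,\dots,Y],\ hd[X,W]\qquad(j=0,1)\\
\text{(F6)}& fact(T,X_1,\dots,X_k)\leftarrow sel(T,S_1,\dots,S_n),\ \Psi_1,\dots,\Psi_n.
\end{array}$$

Suppose that rule $i$ of $\Pi^+$ has head $q_i(x_{i1},\dots,x_{ik})$. Then $\Psi_i$ has its own copies of the variables of this rule, and consists of:

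- the body of the rule, with each premise $q(\bar x)$ for a tagged predicate $q$ replaced by $fact[T_q,\bar x]$;
- $hd[x,W]$ for every element variable $x$ of the rule;
- $hd[x_{il},Y_{il}]$, $hd[X_l,Y_{il}]$ and $ct[S_i,Y_{il}]$ for $l=1,\dots,k$.

Different rules (F1)–(F6) share only $W$, $T_{on}$ and the variables $T_q$. The *frame* $\Phi$ is the union of their bodies, together with one atom $con(T_{on},\dots,T_q,\dots)$ that lists $T_{on}$ and all $T_q$. Let $\eta(H)$ be the $p$-atom whose blocks are the heads of (F1)–(F6), with a new variable $H$ in the goal position.

*3.1.4. Graphs and Ground Facts.* Regard the vertices $x$ of $G$ as new variables, the point being $H$, and take a further variable $x'$ for each $x$. The set $enc(G)$ contains

$$hd\langle x,x'\rangle,\quad hd\langle x,a\rangle,\quad hd\langle x,b\rangle,\quad priv(x'),\quad ok(x')$$

for every vertex $x$. It also contains $ed_j\langle x,y\rangle$ for every edge $e_j(x,y)$, and $\hat m(x)$ for every mark $m(x)$. The ground set $enc(\bar B)$ is defined in the same way.

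The ground set $\Gamma$ consists of $enc(\bar B)$ and:

- $hd\langle x,x'\rangle$, $hd\langle x,b\rangle$ and $priv(x')$ for $x=c,o_1,o_2$;
- $hd\langle c,a\rangle$, $hd\langle o_2,a\rangle$, $ok(c')$, $ok(o_1')$ and $ok(b)$;
- $abs(x)$ and all $\hat m(x)$ for $x=o_1,o_2$;
- $ln\langle a,b\rangle$, $cp\langle c,a\rangle$, $ct\langle off,b\rangle$, and $fact\langle\ulcorner q\urcorner,c,\dots,c\rangle$ for all $q$;
- $con(on,\dots,\ulcorner q\urcorner,\dots)$;
- for each $i\le n$, the atom $sel(\ulcorner q_i\urcorner,off,\dots,on,\dots,off)$, with $on$ in the place of $S_i$.

Note that $hd\langle c,b\rangle$ is the atom with defaults in all blocks. Hence replacing $a$ by $b$ maps $\Gamma$ into itself. We now define

$$C_G=\eta(H)\leftarrow\Phi\cup\Gamma\cup enc(G),\qquad R=\eta(\bar h)\leftarrow\Phi\cup\Gamma .$$

No $C_G$ is a tautology. We write $I^*$ for the closure of $I$ under $R$.

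### 3.2. Closures

*Lemma 3.1. For admissible $G$, the closure of $I$ under $C_G$ consists of $I$ and the conclusions of the firings of $C_G$ on $I^*$. It contains $I^*$.*

PROOF. Mapping $enc(G)$ into $enc(\bar B)$ turns every firing of $R$ into a firing of $C_G$ with the same conclusion. So the closure contains $I^*$.

Let $\alpha$ be the conclusion of a firing of $C_G$ on $I^*$. Putting $\bar h$ in its goal position gives an atom $\alpha'\in I^*$. If $\alpha\ne\alpha'$, then $\alpha$ can only match a body atom of $C_G$ whose goal position holds a padding variable that occurs once. We can use $\alpha'$ for that match instead. Hence $\alpha$ yields no further conclusions. □

Call a term $x$ *usable* in $I^*$ if $hd(x,b)$ holds, and $hd(x,y)$ and $ct(on,y)$ hold for some $y$. Two usable terms are *interchangeable* if they have such a $y$ in common. In the next lemma, $T_{on}$ and the $T_q$ take the values given by the $con$-atom of $\Gamma$.

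*Lemma 3.2. Some substitution maps $\Phi$ into $\Gamma$. Moreover, the following hold whenever $\Gamma\subseteq I$.*

1. *If the body of one of (F1)–(F6) is matched in $I^*$ with $W=a$ or $W=b$, giving the head $\beta(\bar t)$, then $\beta\langle\bar t\rangle\in I^*$.*
2. *If the body of rule $i$ of $\Pi^+$ is matched in $I^*$, with usable values for its element variables and with head $q_i(\bar t)$, then $fact\langle\ulcorner q_i\urcorner,\bar t\rangle\in I^*$. Here each argument in $\bar t$ may be replaced by an interchangeable term.*

PROOF. For either value of $W$, every rule (F1)–(F6) has a match in $\Gamma$ that gives the default of its block. In (F1)–(F5), take $c$ for the elements, $c'$ for the variables under $priv$, and $b$ for the other handles.

For (F6), note that every rule of $\Pi^+$ has a match in $\Gamma$. We use $o_2$ if the rule reads $abs$ or some $\hat m$, and $c$ otherwise. Put $S_i=on$ and $Y_{il}=c'$ for the $prop$ rule. Put $S_i=off$ and $Y_{il}=b$ for the other rules. Put $X_l=c$.

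These matches together map $\Phi$ into $\Gamma$. Replacing one of them by the given match proves 1. For 2, take $W=b$, switch rule $i$ on, and switch the other rules off as above. □

Let $K$ be admissible and closed. We describe a set $M(K)$ that contains everything derivable from $\Gamma\cup enc(K)$. Its *elements* are $c$, $o_1$, $o_2$ and the vertices of $K$ and $\bar B$. All elements except the absorbers are called *proper*.

The atoms of $M(K)$ with a predicate other than $p$ are those of $\Gamma\cup enc(K)$. Its $p$-atoms are all atoms whose blocks have the following values, the goal position being arbitrary.

- $hd$ and $cp$: $(x,x')$ and $(x,b)$ for every element $x$, and $(x,a)$ for every element $x\ne o_1$.
- $ln$: $(a,b)$, and $(y,y)$ for $y=a$, $y=b$ and all private handles $y$.
- $ct$: $(off,b)$, and $(on,x')$ for every element $x$.
- $ed_j$: the $e_j$-edges of $K$ and $\bar B$, the pair $(c,c)$, and all pairs of elements that contain an absorber.
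- $fact$: the facts on elements that $\Pi^+$ derives from the values above and from the facts $q(c,\dots,c)$.

*Lemma 3.3. $(\Gamma\cup enc(K))^*\subseteq M(K)$.*

PROOF. $M(K)$ contains $\Gamma\cup enc(K)$. Inspection shows that it is closed under (F1)–(F4).

In (F6), some $S_i$ is $on$. Then each $Y_{il}$ is a private handle, so $X_l=x_{il}$. The head is therefore a consequence of rule $i$ of $\Pi^+$.

For (F5), observe that $prop$ holds exactly for the proper elements, because $o_1$ lacks the handle $a$ and $ok(o_2')$ is missing. So the rules of $\Pi$ run separately on $K$, on $\bar B$ and on $\{c\}$. Since $K$ and $B$ are closed, no edge outside our list is derived. □

An atom is *framed* if it contains a variable of $\Phi$. The goal position and the second position of $cp$ are called *exceptional*.

*Lemma 3.4. Let $K$ be admissible and closed, and let $\alpha\in body(C_K)^*$.*

1. *If $\alpha$ is not framed, then $\alpha\in M(K)$.*
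2. *If $\alpha$ is framed, then $\alpha\in(\Phi\cup\Gamma)^*$. Moreover, either $\alpha\in\Phi$, or $\alpha$ has variables of $\Phi$ in all positions except the goal position.*

*In particular, a framed atom has variables of $\Phi$ in all nonexceptional positions.*

PROOF. Call the variables of $\Phi$ other than the padding variables *named*. Every atom of $\Phi$ contains a named variable, and the atoms of $\Phi$ are connected through named variables. No named variable occurs in an exceptional position of an atom of $\Phi$. All variables of $\eta(\bar h)$ are named.

We use induction on the derivation of $\alpha$. Suppose that a firing of $R$ sends one named variable to a variable of $\Phi$. An atom containing this variable is matched with a framed atom, so its other named variables also go to variables of $\Phi$. By connectedness, all named variables do.

Thus either all atoms of $\Phi$ are matched with framed atoms, or none is. In the first case the conclusion satisfies 2. In the second case it is derived from unframed atoms alone, and Lemma 3.3 applies. □

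PROOF OF THEOREM 3.1, PART 1. If $G\to K$, then $C_G$ θ-subsumes $C_K$.

Conversely, let $C_G\models C_K$. By Lemma 3.1, a substitution maps $enc(G)$ into $body(C_K)^*$ and fixes $H$. The $p$-atoms of $enc(G)$ have constants in nonexceptional positions. By Lemma 3.4, all of $enc(G)$ is therefore mapped into $M(K)$. Its handles force each vertex of $G$ to go to a proper element. Since $G$ is connected, all its vertices go to $K$. This is a homomorphism. □

### 3.3. The Graph of an Intermediate Clause

Let $E$ be a Horn clause with $C_G\models E\models C_B$. Then $E$ is definite, because $C_G$ holds when all atoms are true. It is not a tautology, because $C_B$ is not. So $C_G$ fires on $body(E)$, which gives $\Gamma\subseteq body(E)$.

Let $J$ be the closure of $body(C_B)$ under $C_G$. A match of $enc(G)$ in $body(C_B)^*$ sends $H$ to a proper element marked $root$, that is, to $H$ or $\bar h$. By Lemma 3.1, $J$ consists of $body(C_B)^*$ and copies of derived atoms with $H$ in the goal position. Hence Lemma 3.4 also describes $J$, apart from this change of the goal position.

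The clause $E$ derives $\eta(H)$ from $body(C_B)$, and this derivation stays inside $J$. We single out three of its firings.

- $\tau$ is the first firing. By composing it with the substitution of Lemma 3.2, we may assume that $body(E)\tau\subseteq\Gamma\cup enc(B)$.
- $\sigma$ is a firing with conclusion $\eta(H)$. Let $h$ be the goal argument of $head(E)$. It is a variable, and $h\sigma=H$.
- $\sigma_1$ is the first firing with $h\sigma_1=H$. None of its premises has $H$ in the goal position.

A term $x$ of $body(E)$ is a *vertex term* if $x\tau$ is a vertex of $B$ or $\bar B$. Such a term can occur only in the first position of $hd$, in the blocks $ed_j$, under a predicate $\hat m$, and in the goal position. This is why the auxiliary predicates of $\Pi$ remain invisible.

A *handle* of a vertex term $x$ is a term $y$ such that $hd(x,y)$ and $priv(y)$ hold in $body(E)$. Sharing a handle generates an equivalence relation on the vertex terms, and we speak of its *classes* and their handles. A class is *proper* if, in $body(E)$, some handle $y$ of the class satisfies $ok(y)$ and some member $x$ satisfies $hd(x,a)$.

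*Lemma 3.5. The variable $h$ is a vertex term, and its class is proper.*

PROOF. By Lemma 3.1, $enc(G)$ is matched in $body(E)^*$ with $H$ sent to $h$. So $\widehat{root}(h)$, $hd(h,a)$, $hd(h,y)$, $priv(y)$ and $ok(y)$ hold there for some $y$. Since $\tau$ maps $body(E)^*$ into $M(B)$, the term $h\tau$ is a proper element marked $root$. Hence $h$ is a vertex term.

If $ln(y_1,y_2)$ holds in $body(E)^*$ and $y_1\neq y_2$, then it holds in $body(E)$, so $y_2\tau=b$. In that case $y_2$ is neither $a$ nor a term satisfying $priv$. By induction, (F1) therefore passes $a$ and the handles only among members of one class. So $a$ and $y$ already belong to the class of $h$ in $body(E)$. □

Form a graph on the proper classes. Two classes are joined by an $e_j$-edge if $ed_j$ holds between two of their members in $body(E)$. A class has the marks of its members. Let $G_E$ be the connected component of the class of $h$, with that class as its point.

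A *border class* is an improper class with a member that is adjacent, through some $ed_j$, to a member of a class in $G_E$. The members and handles of the classes in $G_E$ and of the border classes are called *inner terms*.

*Lemma 3.6. The graph $G_E$ is admissible. Every inner term is a variable, does not occur in a goal position of $body(E)$, and is not sent to a variable of $\Phi$ by $\sigma$.*

PROOF. Let $\nu$ be $\sigma$ or $\sigma_1$, so that $h\nu=H$. Suppose that $\nu$ sends a vertex term $x$ to an element of $M(B)$. By Lemma 3.4, the atoms that contain $x$ in $hd$ or $ed_j$ are then sent into $M(B)$. A private handle belongs to only one element. So $\nu$ sends the whole class of $x$ to $x\nu$, and its handles to $(x\nu)'$. If the class is proper, then $x\nu$ is proper.

In $M(B)$, a neighbor of a vertex of $B$ is a vertex of $B$ or an absorber. Starting from $h$, we conclude that $\nu$ induces a homomorphism $G_E\to B$, and sends each border class to a vertex of $B$ or an absorber.

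The only constants that could be inner terms are vertices of $\bar B$ and their handles. These are now excluded, since $\nu$ fixes constants. Finally, a goal position of $body(E)\sigma_1$ holds $\bar h$ or a variable of $\Phi$. No inner term is sent to either. □

Put $K=\Pi(G_E)$. This graph is closed, and it is admissible because $B$ is closed.

*Lemma 3.7. $C_K\models E$.*

PROOF. We apply Lemma 3.2 to $I=body(E)$. Consider a class in $G_E$. The facts $ln(a,a)$ and $ln(a,b)$ hold in $I^*$. So (F1) spreads $a$ and $b$ from one member of the class to all members. Then (F2) and (F1) give every member every handle of the class. By (F4), the members are usable and interchangeable. By (F3) and (F6), they satisfy $prop$.

Choose a representative of every class. Since $G_E\to B$, a class has at most one mark, and we choose a member that carries it. For the class of $h$ we choose $h$.

Rule (F6) transfers the edges and marks of $G_E$ to the representatives. It derives $conn$ for all pairs of them, and then carries out every derivation of $\Pi$ on $G_E$. By (F5), $ed_j\langle x,y\rangle\in I^*$ for the representatives of every $e_j$-edge of $K$. The required $hd$-atoms are derived with default values in their other blocks as well. Hence $enc(K)$ is matched in $I^*$, with $H$ sent to $h$.

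By Lemma 3.1, $C_G$ has a firing on $I^*$ with conclusion $head(E)$. Keep its match of $\Phi$, and replace its match of $enc(G)$ by that of $enc(K)$. This is a firing of $C_K$ with the same conclusion. □

*Lemma 3.8. $E\models C_K$.*

PROOF. Since $E\models C_B\models R$, the closure of $body(C_K)$ under $E$ contains $I^*$, where $I=body(C_K)$. It suffices to find a firing $\gamma$ of $E$ on $I^*$ with conclusion $\eta(H)$. We define $V\gamma$, for a variable $V$, by the first applicable case.

1. If $V\sigma$ is a variable of $\Phi$, then $V\gamma=V\sigma$.
2. Suppose $V$ is an inner term. A class in $G_E$ goes to the corresponding vertex of $K$. A border class goes to $o_2$ if one of its members satisfies $hd(x,a)$ in $body(E)$, and to $o_1$ otherwise. The handles of a class go to the private handle of its image.
3. $V\gamma=b$ if $V\tau\in\{a,b\}$, or if $V\tau$ is the private handle of a vertex and $priv(V)\notin body(E)$.
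4. Otherwise $V\gamma=V\tau$, with the vertices of $B$ and their handles replaced by their copies in $\bar B$.

By Lemma 3.6, case 1 covers no inner term. Clearly $head(E)\gamma=\eta(H)$. Let $\alpha\in body(E)$. We show that $\alpha\gamma\in I^*$.

*Suppose that $\alpha\sigma$ is framed.* Any variable $V$ of $\alpha$ outside case 1 stands in an exceptional position.

- In the goal position we have $V\tau=\bar h$. Since $V$ is not an inner term, $V\gamma=\bar h$.
- In the second position of $cp$ we have $V\tau\in\{a,b\}$, so $V\gamma=b$. Here $\alpha\sigma$ is a test atom, by Lemma 3.4.

So $\alpha\gamma$ differs from $\alpha\sigma$ at most by having $\bar h$ for $H$, or by being the other test atom. In either case $\alpha\gamma\in(\Phi\cup\Gamma)^*\subseteq I^*$.

*Suppose that $\alpha\sigma$ is not framed.* Then case 1 does not occur in $\alpha$. If $\alpha\tau$ is a $p$-atom $\beta\langle\bar t\rangle$, then $\gamma$ agrees with $\tau$ outside block $\beta$, so the defaults are preserved. If $\alpha\tau\notin enc(B)\cup enc(\bar B)$, then $\alpha\gamma$ is $\alpha\tau$, possibly with $a$ replaced by $b$. This atom is in $\Gamma$. The remaining possibilities are the following.

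- *An edge.* If an endpoint lies in a border class, then the image contains an absorber. Such edges are derived by (F4), (F6) and (F5), because all elements are usable. Otherwise both endpoints lie in classes of $G_E$, or neither does. The image is then an edge of $K$ or of $\bar B$.
- *A fact $hd(x,y)$.* If $y$ is a handle of $x$, the image is $hd\langle x\gamma,(x\gamma)'\rangle$. If $y=a$, then $x\gamma\ne o_1$. Otherwise $y\gamma=b$. All these images are in $I$.
- *An atom $priv(y)$ or $\hat m(x)$.* These are preserved, since the absorbers carry all marks.
- *An atom $ok(y)$.* Here $y\gamma$ is $b$ or a private handle. It is not $o_2'$, because a border class that is sent to $o_2$ has no handle satisfying $ok$. □

Lemmas 3.7 and 3.8 prove part 2 of Theorem 3.1.

## 4. COMPUTABLE CHAINS

A *presentation* is a computably enumerable set $Q$ of rationals in $[0,1]$ that contains $0$ and $1$. Up to computable isomorphism, the presentations are exactly the computable linear orders with distinct first and last elements.

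*Theorem 4.1. There are a finite function-free language $\mathscr L_0$ and an algorithm with the following property. Given an index of a presentation $Q$ and a number $q\in Q$, the algorithm returns a definite clause $D_q$ of $\mathscr L_0$, such that*

1. *$D_q\models D_r$ iff $q\le r$, for all $q,r\in Q$;*
2. *every Horn clause in $\mathscr I(D_0,D_1)$ is equivalent to $D_q$ for some $q\in Q$.*

### 4.1. Trees of Words

A *tree* is a set $T\subseteq\{0,1\}^*$ that contains the word $0$, is closed under taking prefixes and under appending $1$, and is decidable in polynomial time. Its *normal words* are the word $1$ and the words of $T$ that end in $0$.

We write $z\sqsubseteq w$ if the infinite word $z111\cdots$ is lexicographically at most $w111\cdots$. This is a linear order on the normal words, and $1$ is its last element.

*Lemma 4.1. For every infinite presentation $U$ there are a tree $T$ and a computable order isomorphism from $U\setminus\{0\}$ onto the normal words of $T$.*

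PROOF. Give the number $1$ the code $1$, and enumerate the numbers of $U\cap(0,1)$ without repetition. The first one gets the code $0$. For each later number, let $w$ be the code of the least number above it that already has a code. Give it the code $w1^j0$. Choose $j$ so that this code is longer than all earlier codes, and longer than the number of steps used before writing it.

The new code is strictly below $w$. An earlier code below $w$ differs from $w111\cdots$ within its own length, so it is also below the new code. Thus the coding preserves the order.

Let $T$ consist of all prefixes of the words $w111\cdots$, where $w$ is a code. By induction, every such prefix that ends in $0$ is a code. So the normal words are exactly the codes. All codes of length at most $n$ appear within time polynomial in $n$. Hence $T$ is decidable in polynomial time. □

Fix a tree $T$. For a normal word $w=w_1\cdots w_n$ we define a graph $K_w$. Its vertices are $0,\dots,n-1$, $d$, $u$ and $v$, and we also write $n$ for $d$. The point is $0$. The marks are $root(0)$, $sink(d)$, $dead(u)$ and $source(v)$. The edges are:

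- $e_{w_{i+1}}(i,i+1)$ for $0\le i<n$;
- $e_0(i,d)$ whenever $w_{i+1}=1$ and $w_1\cdots w_i0\in T$;
- $e_j(d,d)$, $e_j(x,u)$ and $e_j(v,x)$, for $j=0,1$ and all vertices $x$.

Let $B=K_1$. Let $A$ be $B$ without its two edges from $0$ to $d$. Then $A\to K_w\to B$ for every normal word $w$.

*Example.* Since $0\in T$, the graph $K_{10}$ has a path $0,1,d$ with label $10$ and a shortcut $e_0(0,d)$. The graph $K_0$ maps into it along the shortcut. There is no homomorphism in the other direction, because in $K_0$ the only $e_1$-edge from the point leads to $u$.

### 4.2. The Program

A *root path* is a path that starts at a vertex marked $root$. We use the following auxiliary predicates.

- $live(x)$ says that some path leads from $x$ to a vertex marked $sink$.
- $two(x)$ says that two root paths with different labels end in $x$. A program defines this by following two paths step by step, recording whether their letters or their lengths have differed.
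- $yes(x)$ and $no(x)$ test the label $z$ of a root path to $x$ for $z0\in T$ and for $z0\notin T$, respectively.

For the last two predicates we use the theorem that Datalog captures polynomial time on successor structures [14, 4]. We need it in this form: for every polynomial-time set $P$ of words, some program accepts the path with label $z$, with its two ends marked, iff $z\in P$. No negation is needed, since each letter is represented by its own relation.

Add an argument $x$ to all auxiliary predicates of this program. Restrict its variables to the vertices that lie on a root path to $x$, and take $x$ as the last vertex. The resulting predicate has three properties:

- It holds for $x$ if some root path to $x$ has its label in $P$.
- It fails if there is no root path to $x$.
- It fails if there is exactly one root path to $x$ and its label is not in $P$.

The program $\Pi$ consists of these definitions and the following rules, for $j=0,1$:

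$$bad(x)\leftarrow sink(x),\qquad bad(x)\leftarrow two(x),$$
$$bad(x)\leftarrow no(x),e_0(x,y),live(y),\qquad bad(y)\leftarrow bad(x),e_j(x,y),$$

$$\begin{array}{ll}
\text{(R1)}& e_j(x,y)\leftarrow root(x),\ root(z),\ e_j(z,y)\\
\text{(R2)}& e_j(x,y)\leftarrow dead(y),\qquad e_j(x,y)\leftarrow source(x)\\
\text{(R3)}& e_j(x,z)\leftarrow e_j(x,y),\ bad(y),\ live(y),\ sink(z)\\
\text{(R4)}& e_0(x,z)\leftarrow yes(x),\ e_1(x,y),\ live(y),\ sink(z)\\
\text{(R5)}& e_j(x,z)\leftarrow e_j(x,y),\ e_1(y,z),\ sink(z).
\end{array}$$

*Lemma 4.2. The graphs $A$ and $K_w$ are closed, and only $d$ and $u$ are bad in them.*

PROOF. In $K_w$, each vertex $i<n$ has exactly one root path, and $v$ has none. So $yes$ and $no$ are correct at $i$, and both fail at $v$. An $e_0$-edge from $i$ to a live vertex exists only if $w_1\cdots w_i0\in T$. Hence only $d$ and $u$ are bad, and $u$ is not live.

It follows that (R3) adds nothing. The edges required by (R1), (R2) and (R4) are present by construction. In (R5), either $y=d$, or $y=v$, or $w=1$ and $y=0$. In the last two cases $x=v$. So (R5) adds nothing either. The same check applies to $A$. □

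In particular, $B$ satisfies the assumptions of Section 3.

### 4.3. The Closed Graphs

Let $K$ be a closed graph with $A\to K\to B$. Let $Z$ be the set of vertices reachable from a vertex marked $root$, $sink$ or $dead$. The homomorphism to $B$ shows the following.

- No root is bad, and no edge leads from $Z$ to a root.
- No vertex of $Z$ is marked $source$.
- No vertex reachable from a vertex marked $dead$ is live.

Call a vertex *regular* if it is in $Z$, is live and is not bad. A regular vertex $x$ has a root path, and all its root paths have the same label $z(x)$. All vertices on these paths are regular. Put

$$L(K)=\{z(x)j : x\text{ is regular, and } e_j(x,y)\text{ for some live bad }y\}.$$

This set is finite.

Let $x$ be regular, and let $e_j(x,y)$ with $y$ live. Then $z(x)j\in T$, by induction along a root path. Indeed, $T$ is closed under appending $1$, and a letter $0$ that leaves $T$ would make its starting vertex bad. Moreover, $z(x)j$ is a prefix of a word of $L(K)$. To see this, continue from $y$ towards a sink and stop at the first bad vertex.

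*Lemma 4.3. If $L(K)$ is empty, then $K\to A$. If $w$ is normal and $z\sqsubseteq w$ for all $z\in L(K)$, then $K\to K_w$.*

PROOF. Send the vertices outside $Z$ to $v$, and the roots to $0$. Send the other vertices of $Z$ that are not live to $u$. Send the live bad vertices of $Z$ to $d$. If $L(K)$ is empty, there are no regular vertices, and this map is a homomorphism to $A$.

For the second statement, we also send a regular vertex $x$ to $|z(x)|$ if $z(x)$ is a proper prefix of $w$, and to $d$ otherwise. This preserves the marks. Only the edges $e_j(x,y)$ between live vertices of $Z$ need a check. If $x$ goes to $d$, then so does $y$.

So let $x$ go to $i<n$, and let $z=z(x)$. Since $zj$ is a prefix of a word of $L(K)$, we have $j\le w_{i+1}$. There are three cases.

- $j=0$ and $w_{i+1}=1$. Then $y$ goes to $d$, and $e_0(i,d)$ is present because $z0\in T$.
- $zj=w$. Then $y$ goes to $d$, along the last edge of the path of $w$.
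- $zj$ is a proper prefix of $w$. Then $w$ ends in $0$, so $zj\not\sqsubseteq w$ and $zj\notin L(K)$. Hence $y$ is regular and goes to $i+1$. □

*Lemma 4.4. If $L(K)$ is not empty, then $K\to K_w\to K$ for some normal word $w$.*

PROOF. Among the $\sqsubseteq$-greatest words of $L(K)$, let $w$ be the shortest. We write $d,u,v$ also for the images in $K$ of these vertices of $A$. By (R1) and (R3), there is a path $x_0,\dots,x_{n-1},d$ with label $w$ that starts at the point and in which all $x_i$ are regular.

If $w=w'1$ with $w'$ nonempty, then (R5) gives $w'\in L(K)$, contrary to the choice of $w$. So $w$ is normal, and $K\to K_w$ by Lemma 4.3.

Conversely, send $i$ to $x_i$, and keep $d$, $u$ and $v$. The shortcuts of $K_w$ are supplied by (R4), the edges at $u$ and $v$ by (R2), and the loops at $d$ by $A$. □

*Lemma 4.5. For normal words, $K_w\to K_{w'}$ iff $w\sqsubseteq w'$. No $K_w$ maps to $A$.*

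PROOF. All words of $L(K_w)$ are $\sqsubseteq w$. So $w\sqsubseteq w'$ implies $K_w\to K_{w'}$, by Lemma 4.3.

Conversely, a homomorphism gives a path with label $w$ from $0$ to $d$ in $K_{w'}$. Either $w'$ is a prefix of $w$, or the path takes a shortcut, reading $0$ where $w'$ has $1$. In both cases $w\sqsubseteq w'$. Finally, $A$ has no path from $0$ to $d$. □

PROOF OF THEOREM 4.1. Let $Q_0,Q_1,\dots$ be an effective list of all presentations. We place them side by side:

$$U=\{1\}\cup\{1-2^{-e}+2^{-e-2}q : e\ge0,\ q\in Q_e\}.$$

This is an infinite presentation. Take the tree $T$ of Lemma 4.1, the program $\Pi$ and graph $B$ of this section, and the language $\mathscr L_0$ that Theorem 3.1 provides for them. Assign the clause $C_A$ to $0\in U$. To every other number of $U$, assign $C_{K_w}$, where $w$ is its code.

By Theorem 3.1 and Lemmas 4.2 and 4.5, these clauses are ordered like $U$. Let $E\in\mathscr I(C_A,C_B)$. By Theorem 3.1, $E\equiv C_K$ for a closed graph $K$ with $A\to K\to B$. By Lemmas 4.3 and 4.4, $K$ maps to and from $A$ or some $K_w$. So $E$ is equivalent to one of the assigned clauses.

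For $q\in Q_e$, let $D_q$ be the clause assigned to $1-2^{-e}+2^{-e-2}q$. The copy of $Q_e$ is an interval of $U$, so both statements follow. □

REMARK. Since implication is decidable, we can compute from a clause of $\mathscr I(D_0,D_1)$ the number $q$ to which it corresponds. Decidability also gives a converse: every interval that is a chain is a computable linear order, up to equivalence.

## 5. NONEXISTENCE OF ALGORITHMS FOR REFINEMENT

All clauses in this section are Horn clauses of $\mathscr L_0$. The completeness results that we reduce from can be found in [15].

### 5.1. Covers

*Theorem 5.1. The set of pairs $(C,D)$ such that $C$ covers $D$ is $\Pi^0_1$-complete, already for definite $C$ and $D$. No algorithm enumerates, up to equivalence, the downward covers of a given clause. The same holds for upward covers.*

PROOF. Since implication is decidable, the relation is $\Pi^0_1$. Given a Turing machine, let $Q$ contain $0$ and $1$, and also $1/2$ if the machine halts. By Theorem 4.1, $D_0$ covers $D_1$ iff the machine does not halt. An enumeration of the covers would make this condition computably enumerable. □

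### 5.2. Ideal Refinement Operators

*Lemma 5.1. Suppose that $S=\mathscr I(C,D)$ is a chain. Then $S$ has an ideal downward refinement operator iff some algorithm returns a downward cover in $S$ of every $E\in S$ with $E\not\equiv D$. The dual statement holds for upward operators.*

PROOF. Let $\rho$ be ideal. Every proper specialization of $E$ in $S$ is implied by a member of $\rho(E)$. So a most general member of $\rho(E)$ is a cover, and we can compute it.

Conversely, list $S$ effectively and without repetition as $E_0,E_1,\dots$. Let $\rho(E_n)$ be empty if $E_n\equiv D$. Otherwise let it contain the computed cover of $E_n$, and all $E_j$ with $j<n$ and $E_n>E_j$.

Given $E>E_j$, follow the covers from $E$. Either we reach a clause equivalent to $E_j$, or we pass through infinitely many different clauses strictly above $E_j$. In the second case one of them has an index greater than $j$, and $E_j$ is one of its refinements. □

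For a computably enumerable set $V\subseteq\mathbb N$, let $Q_V$ contain the numbers $r_n=\frac12-2^{-n-1}$ and $1-r_n$ for all $n\ge0$. For every $n\in V$, let it also contain the midpoint of $r_n$ and $r_{n+1}$. Whatever $V$ is, the order type of $Q_V$ is $\omega+\omega^*$, an ascending sequence followed by a descending one. Let $S_V$ be the interval that Theorem 4.1 provides for $Q_V$.

*Lemma 5.2. The interval $S_V$ has an ideal downward refinement operator iff $V$ is decidable. The same holds for upward operators.*

PROOF. If $V$ is decidable, then successors and predecessors in $Q_V$ are computable. Conversely, $n\notin V$ iff $r_{n+1}$ is the successor of $r_n$, and also iff $r_n$ is the predecessor of $r_{n+1}$. Now apply Lemma 5.1 and the remark after Theorem 4.1. □

*Theorem 5.2. There is an interval in which every clause has complete upward and downward cover sets with at most one element, but which has no ideal upward and no ideal downward refinement operator. In this interval, the size of the smallest cover of a clause, in either direction, has no computable bound in terms of the size of the clause.*

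PROOF. Take $S_V$ for an undecidable set $V$. In $\omega+\omega^*$, every element but the last has a successor, and every element but the first has a predecessor. In a chain, these form complete cover sets. By Lemma 5.2 there is no ideal operator.

Given a computable size bound, we could find a downward cover of $E$ as a most general proper specialization of $E$ in $S_V$ within that bound. This contradicts Lemma 5.1. The upward case is dual. □

*Theorem 5.3. The set of pairs $(C,D)$ for which $\mathscr I(C,D)$ has an ideal downward refinement operator is $\Sigma^0_3$-complete. So is the corresponding set for upward operators. Hardness already holds for intervals of order type $\omega+\omega^*$.*

PROOF. That a given algorithm is total, proper and complete on an interval is a $\Pi^0_2$ statement. So the existence of such an algorithm is $\Sigma^0_3$. The set of indices of decidable computably enumerable sets is $\Sigma^0_3$-complete. The endpoints of $S_V$ are computable from an index of $V$, so Lemma 5.2 gives the reduction. □

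*Corollary 5.1. The set of pairs $(C,D)$ for which $\mathscr I(C,D)$ contains no infinite sequence of proper specializations is $\Pi^1_1$-complete.*

PROOF. The condition is $\Pi^1_1$. It is $\Pi^1_1$-complete whether a computable linear order is a well-order. Reverse the order, add endpoints, and apply Theorem 4.1. □

## 6. CONCLUSIONS

In this article we have shown that, in one finite function-free language, the chains that occur as intervals of Horn clauses under implication are exactly the computable linear orders with endpoints. As a consequence, covers cannot be recognized or enumerated, and no algorithm decides which intervals have an ideal refinement operator. We have also found a cause of nonexistence other than infinite or incomplete cover sets: every clause may have a single complete cover that no algorithm can find.

The construction uses constants and a predicate of large arity, and our intervals contain Horn clauses only. We have not determined the smallest language for which the results hold, nor whether the cover relation is decidable when non-Horn clauses are admitted between the endpoints.

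## REFERENCES

1. Abiteboul, S., Boundedness Is Undecidable for Datalog Programs with a Single Recursive Rule, *Inform. Process. Lett.* 32:281–287 (1989).
2. ten Cate, B. and Dalmau, V., Conjunctive Queries: Unique Characterizations and Exact Learnability, arXiv:2008.06824.
3. ten Cate, B., Funk, M., Jung, J. C., and Lutz, C., SAT-Based PAC Learning of Description Logic Concepts, in: *Proc. IJCAI-23*, 2023; arXiv:2305.08511.
4. Dantsin, E., Eiter, T., Gottlob, G., and Voronkov, A., Complexity and Expressive Power of Logic Programming, *ACM Comput. Surveys* 33:374–425 (2001).
5. Fanizzi, N., Ferilli, S., Di Mauro, N., and Basile, T. M. A., Spaces of Theories with Ideal Refinement Operators, in: *Proc. IJCAI-03*, 2003.
6. Fiala, J., Hubička, J., Long, Y., and Nešetřil, J., Fractal Property of the Graph Homomorphism Order, *European J. Combin.* 66:101–109 (2017).
7. Gottlob, G., Subsumption and Implication, *Inform. Process. Lett.* 24:109–111 (1987).
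8. Gottlob, G. and Papadimitriou, C., On the Complexity of Single-Rule Datalog Queries, *Inform. and Comput.* 183:104–122 (2003).
9. Hubička, J., Nešetřil, J., Oviedo, P., and Serra, O., On the Homomorphism Order of Oriented Paths and Trees, arXiv:2201.09365.
10. van der Laag, P. R. J. and Nienhuys-Cheng, S. H., Completeness and Properness of Refinement Operators in Inductive Logic Programming, *J. Logic Programming* 34:201–225 (1998).
11. Marcinkowski, J. and Pacholski, L., Undecidability of the Horn-Clause Implication Problem, in: *Proc. 33rd IEEE Symp. Foundations of Computer Science*, 1992, pp. 354–362.
12. Nešetřil, J. and Tardif, C., Duality Theorems for Finite Structures (Characterising Gaps and Good Characterisations), *J. Combin. Theory Ser. B* 80:80–97 (2000).
13. Nienhuys-Cheng, S. H. and de Wolf, R., *Foundations of Inductive Logic Programming*, Springer-Verlag, Berlin, 1997.
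14. Papadimitriou, C. H., A Note on the Expressive Power of Prolog, *Bull. EATCS* 26:21–23 (1985).
15. Rogers, H., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.
16. Shapiro, E. Y., Inductive Inference of Theories from Facts, Technical Report 192, Department of Computer Science, Yale University, New Haven, CT, 1981.
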